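# A Perturbed SCAD Penalty for Which AIC Is Both Consistent and Efficient in Gaussian Regression of Diverging Dimension

Claude

*Autonomous unpublished manuscript*

Zhang, Li, and Tsai (2010) proved that, in fixed dimension, the AIC selector of a regularization parameter overfits with positive probability for every penalty. We study how far this extends in Gaussian linear regression with standardized predictors whose Gram matrix has eigenvalues bounded away from zero. With $m$ irrelevant predictors, the sharp universal lower bound on the error probability of AIC is $P(\chi^2_m>2m)$. When $m\to\infty$, the obstruction disappears. An arbitrarily small perturbation of the SCAD penalty, with a sufficiently large shape parameter, makes ordinary AIC consistent under a minimum signal condition. The perturbation has infinite curvature at the origin, and we prove that this is necessary within a class of scale families with convex objective. For orthonormal designs and mildly concave penalties, we find the limiting error probability as a function of that curvature. Finally, suppose that the eigenvalues are also bounded above, the perturbation vanishes slowly, and the shape parameter diverges. The selector then remains consistent, and it is loss efficient whenever the smallest attainable loss is at least of order $\sigma^2d/n$, where $d$ is the number of predictors.

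KEY WORDS: Akaike information criterion; Loss efficiency; Oracle property; Overfitting probability; Smoothly clipped absolute deviation.

## 1. INTRODUCTION

Penalized least squares with the smoothly clipped absolute deviation (SCAD) penalty (Fan and Li 2001) or the minimax concave penalty (MCP; Zhang 2010) can recover a sparse model if its regularization parameter is well chosen. A common choice minimizes the generalized information criterion (GIC), which charges $\kappa_n$ for each nonzero coefficient. The values $\kappa_n=2$ and $\kappa_n=\log n$ give AIC and BIC.

In classical variable selection, BIC is consistent and AIC is efficient (see Shao 1997). Building on Wang, Li, and Tsai (2007), Zhang, Li, and Tsai (2010; hereafter ZLT) carried this division over to regularization parameters. Their Theorem 1(A) is notable for assuming nothing about the shape of the penalty: in fixed dimension, any bounded $\kappa_n$ overfits with positive probability. Later consistency theorems for diverging dimension use charges heavier than that of BIC, or charges that grow with the dimension (Wang, Li, and Leng 2009; Fan and Tang 2013; Wang, Kim, and Li 2013). Flynn, Hurvich, and Simonoff (2013) extended the efficiency theory. This literature suggests that adding irrelevant predictors can only make AIC overfit more often.

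We show that it can have the opposite effect. For the Gaussian linear model with $m$ irrelevant predictors, and under the design and signal conditions given below, we obtain four results.

1. For fixed $m$, we find the best possible constant in ZLT's Theorem 1(A).
2. For $m\to\infty$, we construct a penalty for which AIC is consistent. It lies between a SCAD penalty with large shape parameter and $1+w$ times that penalty, where $w>0$ is arbitrarily small.
3. Within our class of penalties, finite curvature at the origin rules out consistency for every bounded $\kappa_n$. In orthonormal designs, the perturbation moves the limiting overfitting probability of AIC from one to zero.
4. With bounded eigenvalues, a single AIC procedure is both consistent and loss efficient. Its efficiency holds in a regime where every GIC with $\kappa_n\to\infty$ can fail.

Ing (2007) and Ding, Tarokh, and Yang (2018) combined consistency with efficiency in autoregression by changing the criterion. Here the criterion is unchanged. Yanagihara, Wakaki, and Fujikoshi (2015) proved that AIC can be consistent in multivariate regression, where each added predictor brings a diverging number of parameters. Here each predictor brings one. Our analysis uses the small gaps between extreme null scores, which also underlie the covariance test of Lockhart et al. (2014). It also uses a Gaussian change of variables of the kind studied by Ramer (1974). Bellec and Zhang (2021) give related variance bounds at a fixed regularization parameter.

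Section 2 introduces the penalties and the selector. Sections 3 and 4 treat consistency and efficiency. Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Appendices.

## 2. PENALIZED LEAST SQUARES

### 2.1 Estimators and Penalty Conditions

Let $y=\mu+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$, and let $X$ be a nonrandom $n\times d$ matrix. The mean, the design, and $d$ may all depend on $n$. The estimator $\hat\beta_\lambda$ minimizes
$$
\tfrac12\|y-X\beta\|^2+n\sum_{j=1}^d p_\lambda(|\beta_j|). \tag{1}
$$
Unless stated otherwise, the penalty is a scale family: $p_0\equiv0$, $p_\lambda(0)=0$, and $p_\lambda'(t)=\lambda\psi(t/\lambda)$. We use the following conditions.

**(D1)** Each column of $X$ has squared length $n$, and the eigenvalues of $X^TX/n$ are at least a constant $c_0\in(0,1]$.

**(P1)** The function $\psi$ is continuous and nonnegative, $\psi(0)=1$, and $\psi=0$ on $[a,\infty)$. On $(0,\infty)$ it is continuously differentiable except at finitely many points, $t\psi'(t)$ is bounded, and $\psi'\ge-\gamma$ for some $\gamma\in(0,c_0)$. The limit $\eta=\lim_{t\downarrow0}\psi'(t)$ exists in $[-\gamma,\infty]$.

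**(P2)** The function $\psi$ is nondecreasing on $[0,1]$, $\psi\le2$, and $\gamma\le c_0^3/40$.

Condition (D1) is ZLT's (C5) for standardized predictors. It allows the largest eigenvalue to diverge, as it does for equicorrelated predictors. Conditions (D1) and (P1) make (1) strictly convex, so $\hat\beta_\lambda$ is the unique global minimizer. Condition (P2) limits the concavity further.

We call $\eta$ the *curvature at the origin*. The MCP has $\eta<0$. The SCAD penalty has $\eta=0$, because
$$
\psi_{\rm SCAD}(t)=\min\{1,(a-t)_+/(a-1)\}.
$$

*Definition 1 (Perturbed SCAD).* For $0<w\le1$, let
$$
\psi_{w,a}(t)=\{1+\min(\sqrt t,w)\}\,\psi_{\rm SCAD}(t). \tag{2}
$$

This shape has $\eta=\infty$. It satisfies (P1) and (P2) when $a\ge1+80/c_0^3$. The penalty has the same slope at zero as SCAD and becomes flat at the same point, so it satisfies ZLT's (C2) and (C3) whenever SCAD does. Near zero it adds a multiple of $|\beta|^{3/2}$ to the $L_1$ penalty, where the elastic net (Zou and Hastie 2005) adds a multiple of $\beta^2$. The parameters $w$ and $a$ in (2) may vary with $n$. All other shapes are fixed.

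### 2.2 Generalized Information Criterion

Let $\alpha_\lambda$ be the support of $\hat\beta_\lambda$. As in ZLT, $\hat\lambda$ is any minimizer over $[0,\lambda_{\max}]$ of
$$
{\rm GIC}_{\kappa_n}(\lambda)=\frac1n\left\{\|y-X\hat\beta_\lambda\|^2+\kappa_n\sigma^2|\alpha_\lambda|\right\}. \tag{3}
$$
Under (D1) and (P1) the path is continuous, so the minimum is attained. We allow $\kappa_n$ to be random, which covers the use of an estimate of $\sigma^2$. We write $\Lambda=\sqrt n\,\lambda_{\max}/\sigma$.

## 3. CONSISTENCY

This section concerns a true model that is among the candidates.

**(T)** We have $\mu=X\beta_0$, where $\beta_0$ has support $\alpha_0$ and $m=d-|\alpha_0|\ge1$. Moreover,
$$
\Lambda\ge2\sqrt{\log d},\qquad \Lambda\to\infty,\qquad \min_{j\in\alpha_0}|\beta_{0j}|/(a\lambda_{\max})\to\infty .
$$

The conditions on $\Lambda$ ensure that the tuning interval is long enough to remove the irrelevant predictors. For fixed $a$ and fixed nonzero coefficients, the last condition is ZLT's (C1).

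ZLT's proof bounds the limiting overfitting probability below by $P(\chi_m^2\ge d\bar\kappa)$ when $\kappa_n<\bar\kappa$. Keeping one more term in their comparison with the full model gives part (A) below. Part (B) shows that no further improvement is possible.

**Theorem 1.** *Fix $m\ge1$ and $\kappa_n=\kappa>0$.*

*(A) Suppose that $X$ has full column rank and $\mu=X\beta_0$, where $\beta_0$ has $m$ zero coordinates. For every penalty family with $p_0\equiv0$,*
$$P(\alpha_{\hat\lambda}\ne\alpha_0)\ge P(\chi_m^2>\kappa m).$$

*(B) For each $\delta>0$, there is a shape satisfying (P1) with $c_0=1$ such that, if $X^TX=nI$ and (T) holds, then*
$$\limsup P(\alpha_{\hat\lambda}\ne\alpha_0)\le P(\chi_m^2>\kappa m)+\delta.$$

Thus AIC cannot be consistent unless $m\to\infty$. Our main result shows that this necessary condition is sufficient for the perturbed SCAD penalty.

**Theorem 2.** *Assume (D1), (T), and $m\to\infty$. Use the penalty (2) with $a\ge1+80/c_0^3$ and $\liminf w\log\log m>0$. Suppose that*
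$$P(\kappa_n\ge2-c_0^2w^4/200)\to1.$$
*Then, with probability tending to one, $\alpha_{\hat\lambda}=\alpha_0$ and $\hat\beta_{\hat\lambda}$ is the least squares estimator under $\alpha_0$.*

Theorem 2 always covers $\kappa_n=2$. For fixed $w$, it also covers every AIC-type selector, meaning $\kappa_n\to2$ in probability. In particular, $\sigma^2$ may then be replaced by a consistent estimator. No sparsity is required beyond $m\to\infty$.

We next show that the infinite curvature in (2) is needed. Let $q(\nu)$ be the smallest root in $[0,1]$ of
$$
q=e^{-\nu(1-q)},
$$
and put $q(\infty)=0$. This is the extinction probability of a branching process with Poisson$(\nu)$ offspring. It equals one for $\nu\le1$.

**Theorem 3.** *Assume (D1), (P1), (T), and $m\to\infty$, with $\psi$ fixed.*

*(A) If $\eta<\infty$ and $\kappa_n$ is bounded, then $\liminf P(\alpha_{\hat\lambda}\supsetneq\alpha_0)>0$.*

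*(B) Suppose that $X^TX=nI$ and $\kappa_n\to\kappa\in(0,\infty)$ in probability. Put $\nu=\kappa(1+\eta)/2$. Then*
$$\liminf P(\alpha_{\hat\lambda}\supsetneq\alpha_0)\ge q(\nu).$$
*If also (P2) holds and $\kappa\ge2$, then $P(\alpha_{\hat\lambda}\ne\alpha_0)\to q(\nu)$.*

Appendix A contains the proofs of Theorems 1–3.

For orthonormal designs satisfying (T) with $m\to\infty$, AIC therefore overfits with probability tending to one under SCAD. If $a\ge81$, an arbitrarily small $w>0$ in (2) changes this limit to zero.

*Remark 1.* The mechanism is as follows. The largest null scores are of order $\sqrt{\log m}$, and the gaps between them are of order $1/\sqrt{\log m}$. Under SCAD, each new variable lowers the residual sum of squares by roughly the product of these quantities, which is comparable to the charge of AIC. Under (2), a new coefficient grows quadratically in the excess of its score over the threshold, so the gain vanishes while the charge stays the same. Consistency proofs that replace the penalized fit by the least squares refit discard this effect.

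## 4. EFFICIENCY

We now let $\mu$ be arbitrary. Define
$$
L(\lambda)=n^{-1}\|X\hat\beta_\lambda-\mu\|^2,\qquad L^*=\min_{0\le\lambda\le\lambda_{\max}}L(\lambda).
$$
Following ZLT, we call a selector asymptotically loss efficient if $L(\hat\lambda)/L^*\to1$ in probability. Their Theorem 2 assumes, through its condition (C8), that shrinkage has a negligible effect on the loss. We allow substantial shrinkage and use the following condition.

**(D2)** The eigenvalues of $X^TX/n$ are at most a constant $c_1$. In addition, $d\to\infty$ and $\Lambda=o(d)$.

**Theorem 4.** *Assume (D1) and (D2), and let $\kappa_n\to2$ in probability. For each $\delta>0$, there is a $w_0>0$, depending only on $\delta$, $c_0$, and $c_1$, such that the penalty (2) with $w\le w_0$ and $a\ge1/w_0$ satisfies*
$$
P\{L(\hat\lambda)\le(1+\delta)L^*+\delta\sigma^2d/n\}\to1 .
$$
*The same holds if $L^*$ is computed along the unperturbed SCAD path with the same $a$.*

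The proof, in Appendix B, follows the unbiased risk approach of Stein (1981) and Donoho and Johnstone (1995). The main step is to show that the model size stays close to the divergence of the fit. For the LASSO, Zou, Hastie, and Tibshirani (2007) showed that these two quantities are equal.

**Corollary 1.** *Assume (D1) and (D2), with $\sigma$ known. Use AIC with the penalty (2), where $w=1/\log\log d$, $a\to\infty$, and $\lambda_{\max}=2\sigma\sqrt{(\log d)/n}$.*

*(A) If $\mu=X\beta_0$, $|\alpha_0|\le d/2$, and $\min_{j\in\alpha_0}|\beta_{0j}|/(a\lambda_{\max})\to\infty$, then $P(\alpha_{\hat\lambda}=\alpha_0)\to1$.*

*(B) For any sequence of means with $\sigma^2d/(nL^*)=O_P(1)$, the selector is asymptotically loss efficient.*

The condition in (B) is weaker than ZLT's (S3), which requires the approximation error of the full model to dominate $d/n$. Example 3 shows that BIC-type selectors can fail under it.

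*Remark 2.* Yang (2005) showed that consistency conflicts with minimax rate optimality over a fixed-dimensional model. Corollary 1 does not contradict this, because it makes no claim about worst-case risk on the scale $1/n$.

## 5. NUMERICAL EXAMPLES

The numbers in this section are evaluations of the formulas above. They are not simulation results.

*Example 1.* Theorem 1 gives the following sharp lower bounds for AIC.

| $m$ | 1 | 2 | 4 | 9 | 20 |
|---|---|---|---|---|---|
| $P(\chi^2_m>2m)$ | 0.157 | 0.135 | 0.092 | 0.035 | 0.005 |

For $d=12$ and $m=9$, the dimensions of ZLT's first example, their bound is about 0.004.

*Example 2.* For orthonormal designs, the limiting error probability of AIC in Theorem 3(B) is $q(1+\eta)$.

| $\eta$ | 0 | 0.5 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| $q(1+\eta)$ | 1 | 0.417 | 0.203 | 0.060 | 0.007 | 0 |

*Example 3.* Use the penalty and tuning interval of Corollary 1. Let $X^TX=nI$, and let every true coefficient equal $2\sigma/\sqrt n$. A fraction $\Phi(-2)+o_P(1)$ of the least squares coefficients are negative, and their penalized estimates are nonpositive along the whole path. Hence $\sigma^2d/(nL^*)=O_P(1)$, and AIC is efficient.

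Now let $\kappa_n\to\infty$. The fit at $\lambda_{\max}$ is zero with probability tending to one, and comparison with it gives $\kappa_n|\alpha_{\hat\lambda}|=O_P(d)$. Thus $L(\hat\lambda)\ge\{4-o_P(1)\}\sigma^2d/n$, whereas $L(0)=\{1+o_P(1)\}\sigma^2d/n$. Every such selector is inefficient.

## 6. DISCUSSION

ZLT's overfitting theorem holds for every penalty when the number of irrelevant predictors is bounded. Once that number diverges, the consistency of AIC depends on the curvature of the penalty at the origin. This curvature can be changed while leaving the fitted values almost unchanged, which is why consistency and efficiency can hold together.

Our results are restricted to Gaussian errors, $d\le n$, and convex objectives. The constants have not been optimized, and Theorem 2 does not cover the customary value $a=3.7$. Its proof relies on $\log m$ being large, so we make no claim about performance in moderate dimensions. Extensions to other generalized linear models and to $d>n$ are not addressed here.

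## APPENDIX A: PROOFS OF THEOREMS 1–3

Divide $y$ by $\sigma$ and $X$ by $\sqrt n$, and multiply $\beta$ and $\lambda$ by $\sqrt n/\sigma$. The errors are now standard normal and the tuning interval is $[0,\Lambda]$. The estimator, written $\beta_\lambda(y)$, minimizes $\frac12\|y-X\beta\|^2+\sum_jp_\lambda(|\beta_j|)$. Put $G=X^TX$ and $g=\gamma/(c_0-\gamma)$, and let $\Pi$ be the projection onto the column space of $X$.

We use three standard Gaussian inequalities (Adler and Taylor 2007; Boucheron, Lugosi, and Massart 2013).

- *Concentration:* if $f$ is $C$-Lipschitz, then $P\{|f(\epsilon)-Ef|>x\}\le2e^{-x^2/(2C^2)}$.
- *Poincaré:* ${\rm var}\,f(\epsilon)\le E\|\nabla f(\epsilon)\|^2$.
- *Sudakov–Fernique:* of two centered Gaussian vectors, one whose increments all have smaller variance has a smaller expected maximum.

We first prove four lemmas.

**Lemma 1.** *Suppose that the columns of $X$ have length at most one, $G\succeq c_0I$, and (P1) holds.*

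*(a) Let $0\le\lambda\le\lambda'$, let $v=\beta_{\lambda'}(y')-\beta_\lambda(y)$, and let $k$ be the support size of $\beta_\lambda(y)$. Then*
$$\|v\|+\|Xv\|\le C\{\|y'-y\|+\sqrt k\,(\lambda'-\lambda)\}.$$
*This remains true if some coordinates are unpenalized. For the family (2) with $a\ge1+80/c_0^3$, the constant $C$ depends only on $c_0$.*

*(b) Fix $\lambda>0$. For almost every $y$, the support $A$ is locally constant and*
$$\partial\beta_A/\partial y=(G_{AA}+D)^{-1}X_A^T,$$
*where $D$ is diagonal with entries $D_j=\psi'(|\beta_j|/\lambda)$. Every principal submatrix of $J=(G_{AA}+D)^{-1}G_{AA}$ has its eigenvalues in $(0,1+g]$. The diagonal entries $\omega_j$ of $J$ satisfy $\omega_j\le1/(1+D_j)$ if $D_j\ge0$, and $\omega_j\ge1$ if $D_j\le0$.*

*Proof.* The function $p_\lambda(|t|)+\gamma t^2/2$ is convex. With $r=X^T(y-X\beta)$, the minimizer is therefore characterized by
$$
r_j=\lambda\psi(|\beta_j|/\lambda)\,{\rm sgn}(\beta_j)\ \text{ if }\beta_j\ne0,\qquad |r_j|\le\lambda\ \text{ if }\beta_j=0. \tag{A.1}
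$$
For $\lambda=0$, or for an unpenalized coordinate, this reads $r_j=0$. Any two pairs satisfying (A.1) at the same $\lambda$ obey
$$
(r_j-r_j')(\beta_j-\beta_j')\ge-\gamma(\beta_j-\beta_j')^2. \tag{A.2}
$$

(a) Let $(\beta,r)$ belong to $(\lambda,y)$. Change only the active coordinates of $r$ to obtain $r^\circ$ such that $(\beta,r^\circ)$ satisfies (A.1) at $\lambda'$. Then
$$\|r^\circ-r\|\le\sqrt k\,(\lambda'-\lambda)\sup_t|\psi(t)-t\psi'(t)|.$$
The supremum is at most 3 for the stated family. Applying (A.2) to $(\beta,r^\circ)$ and the solution at $(\lambda',y')$ gives
$$
(1-\gamma/c_0)\|Xv\|^2\le\|y'-y\|\,\|Xv\|+\|r^\circ-r\|\,\|v\|. \tag{A.3}
$$
Since $\|v\|\le\|Xv\|/\sqrt{c_0}$, part (a) follows.

(b) For a given support and signs, $X^Ty=r+G\beta$ is a locally Lipschitz function of $(\beta_A,r_{A^c})$. Null sets of these parameters thus correspond to null sets of $y$. In particular, for almost every $y$, the inactive inequalities in (A.1) are strict and the active $|\beta_j|$ avoid any given finite set. The implicit function theorem then gives the derivative.

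For $B\subset A$ and $B'=A\setminus B$, define the symmetric matrix $S_B$ by
$$
v^TS_Bv=\min_{v'}\{\|X_Bv+X_{B'}v'\|^2+v'^TD_{B'}v'\}.
$$
Then $c_0I\preceq S_B\preceq G_{BB}$. Since $J=I-(G_{AA}+D)^{-1}D$, block inversion gives $J_{BB}=(S_B+D_B)^{-1}S_B$. Its eigenvalues are values of $v^TS_Bv/v^T(S_B+D_B)v$, and so lie in $(0,1+g]$. Taking $B=\{j\}$, for which $S_B\in[c_0,1]$, proves the last assertion. ∎

Under (T), let $\tilde X$ consist of the $m$ irrelevant columns after projecting out $X_{\alpha_0}$. Its columns have length at most one, and its Gram matrix is at least $c_0I$. We call penalized regression of $\epsilon$ on $\tilde X$ the *null problem*. For its solution $\beta$ at $\lambda$, let $k_\lambda$ be the support size, and put $z=\tilde X^T\epsilon$ and $Q_\lambda=\|\tilde X\beta\|^2$. The reduction in the residual sum of squares is
$$
\Delta_\lambda=2z^T\beta-Q_\lambda=Q_\lambda+2\sum_j|r_j||\beta_j|. \tag{A.4}
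$$
Let $\xi_1\ge\dots\ge\xi_m$ be the ordered values of $|z_j|$, and put $M=\sqrt{2\log m}$. The null solution is zero exactly when $\lambda\ge\xi_1$.

**Lemma 2.** *Under (D1), (P1), and (T), the following hold with probability tending to one. We have $k_\Lambda=0$. For every $\lambda\le\Lambda$, $\alpha_\lambda\supset\alpha_0$, and $n\,{\rm GIC}_{\kappa_n}(\lambda)$ equals $\kappa_nk_\lambda-\Delta_\lambda$ plus a term free of $\lambda$. The fit has $k_\lambda$ irrelevant predictors, and it is the least squares fit under $\alpha_0$ when $k_\lambda=0$.*

*Proof.* First, $P(\xi_1>\Lambda)\le2de^{-\Lambda^2/2}\le2e^{-\Lambda^2/4}\to0$.

Let $\tilde\beta_\lambda$ be the estimator that leaves the coordinates in $\alpha_0$ unpenalized. Profiling out those coordinates gives the null problem, so it suffices to show that $\tilde\beta_\lambda=\beta_\lambda(y)$ and that its coordinates in $\alpha_0$ are nonzero.

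The vector $\tilde\beta_\lambda-\beta_0$ is an odd function of $\epsilon$ and hence has mean zero. By Lemma 1(a), it is $C$-Lipschitz in $\epsilon$ and $C\sqrt d$-Lipschitz in $\lambda$. Concentration on a grid of mesh $d^{-1/2}$ gives
$$
\sup_{\lambda\le\Lambda}\|\tilde\beta_\lambda-\beta_0\|_\infty=O_P\{\sqrt{\log(2d\Lambda)}\}=O_P(\Lambda).
$$
By (T), with probability tending to one, $|\tilde\beta_{\lambda j}|>a\Lambda$ for all $j\in\alpha_0$ and $\lambda\le\Lambda$. On this event $\tilde\beta_\lambda$ satisfies (A.1) for the fully penalized problem. ∎

For the rest of this appendix, $X$, $G$, $\Pi$, $\beta$, and $r$ refer to the null problem. The next lemma excludes all but very small overfitted models.

**Lemma 3.** *Assume (P1), (P2), and $m\to\infty$. Suppose that $\psi'\ge\eta_0\ge0$ on $(0,t_0)$, where $0<t_0\le1$. For $0<\theta\le1/20$, put*
$$
\omega_*=\max\{(1+\eta_0)^{-1},\,1-c_0^2t_0^2/200\},\qquad \kappa_0=2\omega_*+20\theta .
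$$
*If $\theta^2M^{1/4}/\log M\to\infty$, then with probability tending to one, every $\lambda\ge0$ with $\Delta_\lambda\ge\kappa_0k_\lambda$ satisfies $k_\lambda\le\Delta_\lambda<M^{1/4}$.*

*Proof.* Note that $1<\kappa_0\le3$ and $g\le c_0^2/39$.

*Step 1: An exponential inequality.* Fix $\lambda'>0$ and $\tau>0$, and let $\beta'=\beta_{\lambda'}(\epsilon)$. Put $s_j={\rm sgn}(\beta_j')(|\beta_j'|-\tau)_+$, and let $B$ be the support of $s$. Consider the Lipschitz map $T(\epsilon)=\epsilon-\theta Xs$.

This map is injective. To see this, put $b=\beta'-\theta s$, so that $r=X^T\{T(\epsilon)-Xb\}$. Take two points with the same image, and denote the differences between their values by $\dot r$, $\dot b$, and $\dot\beta'$. Then $\dot r=-G\dot b$, and each $\dot b_j$ is $\dot\beta_j'$ times a number in $[1-\theta,1]$. By (A.2),
$$c_0\|\dot b\|^2\le-\dot r^T\dot b\le\gamma\|\dot b\|^2/(1-\theta).$$
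Hence $\dot b=0$ and $\dot\beta'=0$, and the two points coincide.

By Lemma 1(b) and the inequality $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, almost everywhere
$$
\det\nabla T=\det(I-\theta J_{BB})\ge\exp\Big\{-\theta\sum_{j\in B}(\omega_j+4\theta)\Big\}.
$$
Let $\varphi$ be the standard normal density on $\mathbb R^n$. The area formula gives $\int\varphi(T(\epsilon))\det\nabla T(\epsilon)\,d\epsilon\le1$. Therefore
$$
P(U\ge x)\le e^{-\theta x},\qquad U=z^Ts-\frac\theta2\|Xs\|^2-\sum_{j\in B}(\omega_j+4\theta). \tag{A.5}
$$

*Step 2: A bound on the trace.* From now on, work on the event that $\xi_1\le M$ and $\|\Pi\epsilon\|\ge0.9\sqrt m$, whose probability tends to one. We claim that
$$
\sum_{j\in B}\omega_j\le\omega_*|B|+Q_{\lambda'}/2. \tag{A.6}
$$

Suppose first that $\lambda'\ge\sqrt{c_0}/4$, and put $t_j=|\beta_j'|/\lambda'$. Then $Q_{\lambda'}/2\ge c_0^2\sum_jt_j^2/32$. Lemma 1(b) gives
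$$
\omega_j-\frac{c_0^2t_j^2}{32}\le
\begin{cases}
(1+\eta_0)^{-1},&t_j<t_0,\\
1-c_0^2t_0^2/32,&t_0\le t_j\le1,\\
1+c_0^2/39-c_0^2/32,&t_j>1.
\end{cases}
$$
Each of these bounds is at most $\omega_*$, which proves (A.6) in this case.

Suppose next that $\lambda'<\sqrt{c_0}/4$. Then
$$\|\Pi\epsilon-X\beta'\|^2=r^TG^{-1}r\le4m\lambda'^2/c_0\le m/4.$$
Thus $Q_{\lambda'}/2\ge0.08m\ge0.08|B|$. Since $\omega_j\le1+1/39$ and $\omega_*\ge0.995$, (A.6) follows again.

*Step 3: Uniformity in $\lambda$.* For each $\ell=2^iM^{1/4}$, $i\ge0$, take $\tau=1/(M\ell)$ and the grid of positive multiples of $\tau/\ell$. Suppose that some $\lambda$ satisfies $\Delta_\lambda\ge\kappa_0k_\lambda$ and $\ell\le\Delta_\lambda<2\ell$. Then $\lambda<M$ and $k_\lambda\le2\ell$.

Let $\beta$ be the solution at $\lambda$, and let $\lambda'$ be the first grid point at or above $\lambda$. For large $m$, Lemma 1(a) gives $\|\beta'-\beta\|+\|X(\beta'-\beta)\|\le\tau$. Consequently $B$ is contained in the support of $\beta$, and $\|s-\beta\|_1\le2\tau k_\lambda\le4/M$. It follows that
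$$
z^Ts\ge(\Delta_\lambda+Q_\lambda)/2-4,\qquad \|Xs\|^2/2\le Q_\lambda+1,\qquad Q_{\lambda'}\le Q_\lambda+1.
$$
Combining these bounds with (A.6) and $Q_\lambda\le\Delta_\lambda$ yields
$$
U\ge\Big(\frac12-\theta-\frac{\omega_*+4\theta}{\kappa_0}\Big)\Delta_\lambda-5
=\Big(\frac{6\theta}{\kappa_0}-\theta\Big)\Delta_\lambda-5\ge\theta\ell-5.
$$
At most $M^2\ell^2+1$ grid points are involved. By (A.5), the probability that this happens for some $\ell$ is at most $\sum_\ell(M^2\ell^2+1)e^{1-\theta^2\ell}$, which tends to zero. ∎

**Lemma 4.** *As $m\to\infty$:*

*(a) $P(\xi_1\ge\sqrt{c_0}M/2)\to1$;*

*(b) $\xi_1-\xi_{\lceil M\rceil}\to0$ in probability;*

*(c) $\liminf P(\xi_1-\xi_2>x/M)>0$ for every fixed $x>0$.*

*Proof.* Write $z=z'+z''$, with independent $z'\sim N(0,G-c_0I)$ and $z''\sim N(0,c_0I)$. Let $\bar\xi=E\xi_1$. Jensen's inequality and the usual bounds on Gaussian maxima give
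$$\{\sqrt{c_0}-o(1)\}M\le\bar\xi\le\{1+o(1)\}M.$$
Since ${\rm var}\,\xi_1\le1$, part (a) follows.

Each increment between distinct members of the family $(\pm z_j)$ has variance at most 4. Passing to $(\pm z_j')$ lowers this variance by at least $2c_0$. The Sudakov–Fernique inequality therefore gives $E\|z'\|_\infty\le\sqrt{1-c_0/2}\,\bar\xi$. By concentration and Markov's inequality, with probability tending to one, $z'$ satisfies
$$
\|z'\|_\infty\le\bar\xi-c_0^{3/2}M/5,\qquad P(|\xi_1-\bar\xi|\ge\sqrt M/2\mid z')\le M^{-1/2}. \tag{A.7}
$$

Condition on such a $z'$. The $|z_j|$ are then independent, with tails
$$
F_j(u)=\bar\Phi\{(u-z_j')/\sqrt{c_0}\}+\bar\Phi\{(u+z_j')/\sqrt{c_0}\},
$$
where $\bar\Phi=1-\Phi$. On the interval $|u-\bar\xi|\le\sqrt M$, the numbers $u\pm z_j'$ lie between two fixed positive multiples of $M$. Thus $\max_jF_j(u)\to0$ there. By Mills' ratio, $H=\sum_jF_j$ satisfies
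$$
C^{-1}M\le-H'(u)/H(u)\le CM \tag{A.8}
$$
on that interval. Also, $P(\xi_1\le u\mid z')=\exp[-\{1+o(1)\}H(u)]$. By (A.7), there is a $u_*$ within $\sqrt M/2$ of $\bar\xi$ such that $H(u_*)=1$.

For fixed $\delta>0$, (A.8) gives $H(u_*+\delta)\to0$ and $H(u_*-\delta)\ge e^{\delta M/C}$. The number of exceedances of $u$ has mean $H(u)$ and variance at most $H(u)$. With probability tending to one, therefore, no score exceeds $u_*+\delta$ and at least $\lceil M\rceil$ scores exceed $u_*-\delta$. This proves (b).

Finally, the conditional probability that one score exceeds $u_*+x/M$ and all others are at most $u_*$ is at least
$$H(u_*+x/M)\prod_j\{1-F_j(u_*)\}\ge e^{-Cx-1-o(1)}.$$
This proves (c). ∎

### Proof of Theorem 1

(A) A fit with support $\alpha_0$ has residual sum of squares at least that of least squares under $\alpha_0$. The latter exceeds the residual sum of squares at $\lambda=0$ by a $\chi^2_m$ variable. When this variable exceeds $\kappa m$, the value $\lambda=0$ has a smaller GIC than every $\lambda$ with $\alpha_\lambda=\alpha_0$.

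(B) For $b>1$, take
$$\psi(t)=\min\{1+b^3t,\ b,\ (2b+1-t)_+/2\}.$$
This satisfies (P1) with $\gamma=1/2$, so Lemma 2 applies. In the null problem $G=I$, and coordinate $j$ is active exactly when $|z_j|>\lambda$.

Suppose that $\xi_1<b\xi_m$ and $2\xi_1^2<\kappa b^2$. If $\xi_m\le\lambda<\xi_1$, then every $|z_j|<b\lambda$. Condition (A.1) gives $|\beta_j|\le\lambda/b^2$, and hence
$$\Delta_\lambda\le2k_\lambda\xi_1^2/b^2<\kappa k_\lambda.$$
If $\lambda<\xi_m$, then $k_\lambda=m$ and $\Delta_\lambda\le\|z\|^2$. The error probability is therefore at most
$$
P(\chi^2_m\ge\kappa m)+P(\xi_1\ge b\xi_m)+P(2\xi_1^2\ge\kappa b^2)+o(1).
$$
The two middle terms vanish as $b\to\infty$. ∎

### Proof of Theorem 2

Apply Lemma 3 with $\eta_0=1/2$, $t_0=w^2$, and $\theta=c_0^2w^4/4000$. Then $\kappa_0=2-c_0^2w^4/200$, and the assumption on $w$ gives the required rate for $\theta$. By Lemma 2, it suffices to show that, with probability tending to one, $\Delta_\lambda<\kappa_0k_\lambda$ whenever $k_\lambda\ge1$.

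Work on the events of Lemmas 3 and 4(a). By Lemma 4(b), we may also assume that $\xi_1-\xi_{\lceil M\rceil}$ is bounded by a nonrandom sequence tending to zero. Suppose that $k_\lambda\ge1$ and $\Delta_\lambda\ge\kappa_0k_\lambda$. Then $k_\lambda$, $Q_\lambda$, and $\Delta_\lambda$ are all below $M^{1/4}$. The estimates that follow are uniform over such $\lambda$.

For every $j$, we have $|z_j-r_j|\le\sqrt{Q_\lambda}$. At least one of the $\lceil M\rceil$ largest scores belongs to an inactive coordinate. Hence
$$
\xi_1\le\lambda+\sqrt{Q_\lambda}+o(1). \tag{A.9}
$$
In particular, $\lambda\ge\sqrt{c_0}M/3$ for large $m$. Thus
$$|\beta_j|/\lambda\le\sqrt{Q_\lambda/c_0}\,/\lambda=O(M^{-7/8}),$$
which is eventually less than $w^2$. By (2), every active coordinate then satisfies
$$|r_j|=\lambda+\sqrt{\lambda|\beta_j|}.$$
Equation (A.4) now gives the sharper bound $\sqrt{Q_\lambda}\le\|\beta\|_1\le\Delta_\lambda/(2\lambda)=o(1)$. Substituting this into (A.9), we obtain
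$$
\sqrt{\lambda|\beta_j|}=|r_j|-\lambda\le\xi_1+\sqrt{Q_\lambda}-\lambda=o(1)
$$
for every active $j$. Therefore
$$
\Delta_\lambda\le2\xi_1\|\beta\|_1\le4k_\lambda\max_j\lambda|\beta_j|=o(k_\lambda).
$$
This contradicts $\Delta_\lambda\ge\kappa_0k_\lambda$. ∎

### Proof of Theorem 3

(A) Since $\eta<\infty$, we have $|\psi(t)-1|\le Ct$ for some $C$. Let $j$ index the largest score, and put $t=x/M$ for a constant $x>0$. On the event of Lemma 4(a), continuity gives, for large $m$, a $\lambda$ such that
$$
\xi_1=G_{jj}t+\lambda\psi(t/\lambda),\qquad |\lambda-\xi_1|\le(C+1)t.
$$
Consider the vector whose only nonzero entry is $\beta_j=t\,{\rm sgn}(z_j)$. If $\xi_1-\xi_2>(C+2)t$, its other residual scores are at most $\xi_2+t\le\lambda$ in absolute value. It then satisfies (A.1), so it is the solution at $\lambda$. Thus $\lambda<\xi_1$, $k_\lambda=1$, and
$$\Delta_\lambda\ge2\xi_1t-t^2\ge\sqrt{c_0}\,x-o(1).$$
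Choose $x$ so that $\sqrt{c_0}\,x$ exceeds the bound on $\kappa_n$. Lemmas 2 and 4(c) complete the proof.

(B) Here $G=I$ and $\xi_1/M\to1$ in probability. Put $K=\lceil M^{1/4}\rceil$ and $\Psi(u)=-\log\{2\bar\Phi(u)\}$. The $\Psi(\xi_j)$ are standard exponential order statistics. By Rényi's (1953) representation, the variables
$$E_j=j\{\Psi(\xi_j)-\Psi(\xi_{j+1})\},\qquad j<m,$$
are independent and standard exponential. Since $\Psi'(u)\sim u$, Lemma 4(b) gives, uniformly for $k\le K$,
$$
M\sum_{j\le k}(\xi_j-\xi_{k+1})=\{1+o_P(1)\}(E_1+\dots+E_k).
$$

Index the coordinates by rank. For $\xi_{k+1}\le\lambda<\xi_k$, the first $k$ coordinates are active and solve $|\beta_j|+\lambda\psi(|\beta_j|/\lambda)=\xi_j$. This implies $|\beta_j|\le(\xi_j-\lambda)/(1-\gamma)=o_P(1)$, and hence
$$|\beta_j|=\{(1+\eta)^{-1}+o_P(1)\}(\xi_j-\lambda)$$
uniformly for $k\le K$. Because $\Delta_\lambda=\sum_{j\le k}(2\xi_j-|\beta_j|)|\beta_j|$, we conclude that
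$$
\sup_{\lambda:\,1\le k_\lambda\le K}\frac{\Delta_\lambda}{k_\lambda}\ \xrightarrow{d}\ \frac{2W}{1+\eta},\qquad W=\sup_{k\ge1}\frac{E_1+\dots+E_k}{k}, \tag{A.10}
$$
where $W$ is formed from an infinite sequence of independent standard exponentials. It is finite almost surely.

For finite $\nu$, the event $W>\nu$ says that a unit-rate Poisson process has at most $k-1$ points in $[0,\nu k]$ for some $k$. Equivalently, a random walk with Poisson$(\nu)-1$ steps reaches $-1$. This is the extinction event of the branching process, so $P(W>\nu)=q(\nu)$. Since $q$ is continuous, (A.10) and Lemma 2 give the lower bound. If $\nu\le1$, this also gives the limit.

Suppose that $\nu>1$, $\kappa\ge2$, and (P2) holds. Either $\kappa>2$, or $\eta>0$ and we can take $\eta_0>0$ in Lemma 3. In both cases $2\omega_*<\kappa$, so a small fixed $\theta$ gives $\kappa_0<\kappa$. Lemma 3 then excludes the selection of any $\lambda$ with $k_\lambda>K$, and (A.10) gives the limit. ∎

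## APPENDIX B: PROOFS OF THEOREM 4 AND COROLLARY 1

We keep the normalization of Appendix A and return to the full design. We may assume that $a\ge1+80/c_0^3$. Constants $C$ depend only on $c_0$ and $c_1$. Put
$$
h_\lambda=X\beta_\lambda-\mu,\qquad V_\lambda=\|h_\lambda\|^2,\qquad R_\lambda=EV_\lambda,\qquad k_\lambda=|\alpha_\lambda|,\qquad u=\beta_\lambda+r.
$$
Coordinate $j$ is active exactly when $|u_j|>\lambda$. By Lemma 1(a) and (D2), both $u$ and $h_\lambda$ are $C$-Lipschitz in $\epsilon$ and $C\sqrt d$-Lipschitz in $\lambda$.

**Lemma 5.** *For every $\lambda>0$, every $j$, and every interval $I$, we have $P(u_j\in I)\le C|I|$. Moreover,*
$$|Ek_\lambda-E\epsilon^Th_\lambda|\le C(w^{2/3}+a^{-1})(d+R_\lambda).$$

*Proof.* The solution depends on $y$ only through $Z=X^Ty$. Given the other coordinates, $Z_j$ is normal with variance at least $c_0$. Increase $Z_j$ by $x>0$, and denote the resulting changes by $\dot\beta$, $\dot r$, and $\dot u$. Then $\dot r+G\dot\beta=xe_j$, where $e_j$ is the $j$th coordinate vector. By (A.2), $(c_0-\gamma)\|\dot\beta\|^2\le x\dot\beta_j$. Hence
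$$x\le|\dot r_j|+c_1\|\dot\beta\|\le|\dot r_j|+C\sqrt{x|\dot\beta_j|},$$
and so $x\le C(|\dot r_j|+|\dot\beta_j|)$. Inequality (A.2) also gives $|\dot\beta_j|\le|\dot u_j|/(1-\gamma)$. Thus $x\le C|\dot u_j|$. The values of $Z_j$ for which $u_j\in I$ therefore form a set of diameter at most $C|I|$, which proves the first claim.

Stein's (1981) identity states that $E\epsilon^Th=E\,{\rm div}\,h$ for Lipschitz $h$. With Lemma 1(b), it gives $E\epsilon^Th_\lambda=E\sum_{j\in A}\omega_j$. Let $N$ be the number of coordinates with $0<|\beta_j|<w^2\lambda$. For these coordinates $\omega_j\in(0,1]$, and for the other active coordinates $\omega_j\in[1,1+g]$. Hence
$$\Big|k_\lambda-\sum_{j\in A}\omega_j\Big|\le N+gd,\qquad g\le C/a.$$
Each coordinate counted by $N$ has $\lambda<|u_j|\le(1+2w)\lambda$ and $|r_j|\ge\lambda$. Since $r=X^T(\epsilon-h_\lambda)$, we have $E\|r\|^2\le C(d+R_\lambda)$. It follows that
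$$
EN\le C\min(w\lambda,\lambda^{-2})(d+R_\lambda)\le Cw^{2/3}(d+R_\lambda).\qquad∎
$$

### Proof of Theorem 4

Fix a small $\zeta>0$. Put $f_-(x)=\min(1,x_+/\zeta)$ and $f_+(x)=f_-(x+\zeta)$, and define
$$k_\lambda^\pm=\sum_jf_\pm(|u_j|-\lambda).$$
Then $k_\lambda^-\le k_\lambda\le k_\lambda^+$, and Lemma 5 gives $E(k_\lambda^+-k_\lambda^-)\le C\zeta d$. The derivative of $h_\lambda$ has its range in the column space of $X$. The Poincaré inequality therefore yields
$$
{\rm var}\,k_\lambda^\pm\le Cd/\zeta^2,\qquad {\rm var}(\epsilon^Th_\lambda)\le C(d+R_\lambda),\qquad {\rm var}\,V_\lambda\le CR_\lambda.
$$

Cover $[0,\Lambda]$ by a grid of positive multiples of $\zeta^2$. It has $o(d)$ points. At each point, Chebyshev's inequality shows that these four variables are within $\zeta(d+R_\lambda)$ of their means, except with probability $C/(\zeta^4d)$. With probability tending to one, this holds at every grid point and $\|\Pi\epsilon\|\le2\sqrt d$.

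On that event, moving $\lambda$ by at most $\zeta^2$ changes $k_\lambda^\pm$ and $\epsilon^Th_\lambda$ by at most $C\zeta d$. It changes $V_\lambda$ by at most $C\zeta(d+V_\lambda)$. For small $\zeta$, Lemma 5 thus gives
$$
|k_\lambda-\epsilon^Th_\lambda|\le C(w^{2/3}+a^{-1}+\zeta)(d+V_\lambda)\qquad\text{for all }\lambda\le\Lambda. \tag{B.1}
$$
Now
$$
n\,{\rm GIC}_{\kappa_n}(\lambda)-\|\epsilon\|^2-V_\lambda=2(k_\lambda-\epsilon^Th_\lambda)+(\kappa_n-2)k_\lambda.
$$
Put $\delta'=\delta/(2+\delta)$. For small enough $w_0$ and $\zeta$, (B.1) shows that, with probability tending to one, the right side is at most $\delta'(d+V_\lambda)$ in absolute value for all $\lambda\le\Lambda$. Since $\hat\lambda$ minimizes the criterion,
$$
d+V_{\hat\lambda}\le\frac{1+\delta'}{1-\delta'}\big(d+\min_\lambda V_\lambda\big)=(1+\delta)\big(d+\min_\lambda V_\lambda\big).
$$
This is the first assertion.

For the second, let $(\beta^S,r^S)$ be the SCAD solution at $\lambda$, with loss $V_\lambda^S$. Multiplying each active coordinate of $r^S$ by a suitable number in $[1,1+w]$ produces a pair satisfying (A.1) for the penalty (2). The argument leading to (A.3) gives
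$$
\|X(\beta_\lambda-\beta^S)\|\le Cw\|r^S\|\le Cw\Big(\|\Pi\epsilon\|+\sqrt{V_\lambda^S}\Big).
$$
On the event $\|\Pi\epsilon\|\le2\sqrt d$, we obtain $d+V_\lambda\le(1+Cw)(d+V_\lambda^S)$ for every $\lambda$. Applying the first assertion with $\delta/2$ and decreasing $w_0$ completes the proof. ∎

### Proof of Corollary 1

In (A), $m\ge d/2$ implies $w\log\log m\to1$. Condition (T) holds, and $a$ eventually exceeds $1+80/c_0^3$, so Theorem 2 applies. In (B), $w\to0$ and $a\to\infty$, so Theorem 4 applies for every $\delta>0$. Dividing its bound by $L^*$ gives $L(\hat\lambda)/L^*\to1$ in probability. ∎
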